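# Pair correlations decide when diffusion generates totally positive images locally

Claude

*Autonomous unpublished manuscript*

## Abstract

An information restricted diffusion model avoids memorization by showing each pixel only a small patch. That such a patch is also *enough* is usually argued from the power spectrum, which in general describes only linear denoisers. We prove that for totally positive (FKG) images, second-order statistics control the full nonlinear generative process. If a stationary totally positive field has a two-point function that tends to zero, however slowly, then a typical pixel of the ideal diffusion sample is determined, up to small error, by the noise injected in a bounded patch around it. No Markov property, log-concavity or summability of correlations is assumed, so critical and power-law fields are included. There are three consequences. A stationary totally positive field is a factor of i.i.d. noise if and only if its two-point function tends to zero. A Bayesian patch model reproduces the ideal sampler, seed by seed and to any fixed per-pixel accuracy, from a number of images independent of the image size. When the pixels have no known geometry, an information criterion replaces the decay condition, and order $\ln d$ images of $d$ pixels are necessary and sufficient.

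## 1 Introduction and related work

Diffusion models trained on disjoint datasets can turn the same noise into nearly the same image [4]. Analytic models in which each pixel sees only a patch reproduce much of this behavior [2, 3]. Hunt, Kamb and Ganguli [1] unified these as Bayesian information restricted diffusion (BIRD) models. They locate the collapse of a pixel's posterior at the point where its observation carries $\ln N$ nats, with $N$ the number of training images.

This says how large a patch the data can support. To escape the curse of dimensionality one must also know how large a patch the distribution requires. Following [5], the answer in [1] is the radius of the Wiener filter. For a power spectrum $|k|^{-\alpha}$ on images of side $L_I$, this leads to the estimate $\ln N\sim L_I^{2-\alpha}$. Two questions remain. A non-Gaussian distribution may have long-range structure that its spectrum does not reveal. And small denoising errors may be amplified during generation.

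Existing guarantees for local diffusion address these questions through assumptions on Markov structure, conditional decay of dependence, or the response of the reverse dynamics [6–9]. We use a sign condition instead: *total positivity*, also called MTP$_2$ or the FKG lattice condition [10]. It is known to regularize Gaussian estimation in high dimensions [11] and density estimation in two dimensions [12]. Newman showed that under positive dependence, covariances control limit theorems for sums [13]. We show that they also control the map from noise to image.

The question has a counterpart in ergodic theory: which stationary fields are equivariant functions, or *factors*, of i.i.d. noise? Monotone coupling settles this for the maximal and minimal states of monotone models (see [14, 15]). It does not apply directly to intermediate states, or to fields given without a specification. Without monotonicity, even a Markov field of completely positive entropy can fail to be such a factor [16]. The idea of using the diffusion itself as the factor map is due to Nam, Sly and Zhang [17], who applied it to the Ising model on trees. Ornstein and Weiss [18] showed that factors of i.i.d. processes can be learned from empirical blocks.

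Our main contributions are:

(1) For stationary totally positive fields, we show that the noise-to-image map is local, with a radius that depends only on the accuracy and the decay of the two-point function (Theorem 3.1).

(2) We characterize the stationary totally positive fields that are factors of i.i.d. noise: they are exactly those whose two-point function tends to zero (Corollary 3.2).

(3) We show that patch models learn every such field from a bounded number of images, and that models built from independent training sets agree seed by seed (Theorem 4.1).

(4) Without stationarity or geometry, we identify the information criterion for locality (Theorem 3.3). Under it, we determine the optimal order in $d$ of the sample complexity (Theorem 4.2).

The main text states the results and explains the mechanism. Complete proofs are in the appendices.

## 2 Overall framework

An image is a vector $\varphi\in\mathsf A^V$, where $V$ is a set of $d$ pixels and $\mathsf A\subset[0,1]$ is a finite set of gray levels. No constant below depends on $\mathsf A$. We write $\operatorname{av}_x=d^{-1}\sum_{x\in V}$ and $c(x,z)=\operatorname{Cov}(\varphi_x,\varphi_z)$. The per-pixel Wasserstein distance $\mathcal W$ is the optimal transport cost for $\operatorname{av}_x|a_x-b_x|$.

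The law $\mu$ of $\varphi$ is *totally positive* if
$$\mu(a\vee b)\,\mu(a\wedge b)\ge\mu(a)\,\mu(b)\qquad\text{for all }a,b,$$
where $\vee$ and $\wedge$ are the pixelwise maximum and minimum. A field on $\mathbb Z^\nu$ is totally positive if all its finite marginals are.

Fix the lattice dimension $\nu$ and a function $\gamma(r)\to0$. Let $\mathcal S(\gamma)$ be the class of stationary totally positive fields with $c(0,z)\le\gamma(|z|_\infty)$. For suitable $\gamma$ it contains:

- the plus state of the ferromagnetic Ising model at any temperature, including the critical one;
- monotone quantizations of the planar Gaussian field with spectrum $(\sum_j\sin^2(k_j/2))^{-\alpha/2}$, $0<\alpha<2$, the lattice form of the power-law model in [1];
- either of these with independent Gaussian pixel noise added, followed by quantization.

The last two families are in general not Markov.

We use the signal-to-noise ratio $t=\sigma^{-2}$ as time. The noisy image is $Y_t=t\varphi+W_t$, with $W$ a Brownian motion in $\mathbb R^V$. The Bayes denoiser is $m(t,y)=\mathbb E[\varphi\mid Y_t=y]$. In these variables the reverse SDE is stochastic localization [19]:
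$$dY_t=m(t,Y_t)\,dt+dB_t,\qquad Y_0=0. \tag{1}$$
We call the Brownian motion $B$ the *seed*. The ideal sample $\Phi(B)=\lim_{t\to\infty}Y_t/t$ has law $\mu$.

### 2.1 Bayesian patch models

Let $\varphi^1,\dots,\varphi^N$ be independent training images. On a window $\Omega\subset V$, the posterior mean over the training set is
$$\hat m^\Omega(t,y)=\frac{\sum_i\varphi^i_\Omega\exp(\langle y,\varphi^i_\Omega\rangle-t|\varphi^i_\Omega|^2/2)}{\sum_i\exp(\langle y,\varphi^i_\Omega\rangle-t|\varphi^i_\Omega|^2/2)} .$$
Give each pixel $x$ a window $\Omega_x\ni x$. The pixel runs (1) on $\Omega_x$ with drift $\hat m^{\Omega_x}$ and seed $B_{\Omega_x}$. It outputs its own coordinate $\hat\Phi_x(B)$ of the limit.

When the windows tile the image, this is exactly the reverse SDE of the BIRD model with those windows. When they overlap, it is a variant in which each pixel keeps a private copy of its noisy patch and only the seed is shared.

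## 3 The noise-to-image map of a totally positive field is local

For a box $V\subset\mathbb Z^\nu$, let $Q_x(\ell)=\{z\in V:|z-x|_\infty\le\ell\}$.

**Theorem 3.1 (Locality).** *For every $\varepsilon>0$ there is $\ell=\ell(\varepsilon,\gamma,\nu)$ such that, for every field in $\mathcal S(\gamma)$ restricted to any box $V$,*
$$\operatorname{av}_x\mathbb E\,\big|\Phi_x-\mathbb E[\Phi_x\mid B_{Q_x(\ell)}]\big|\le\varepsilon .$$

**Corollary 3.2.** *A stationary totally positive field on $\mathbb Z^\nu$ is a factor of an i.i.d. field if and only if $c(0,z)\to0$ as $|z|\to\infty$. The i.i.d. field can be taken to be the seed of its own reverse diffusion.*

Total positivity cannot be weakened to positive association. Consider the Gaussian process on $\mathbb Z$ whose spectral measure is the Riesz product $\prod_j(1+j^{-1/2}\cos 4^j\vartheta)$. Its covariances are nonnegative and tend to zero, so its sign process is associated [20] and has decaying correlations. But the spectral measure is singular. The sign process therefore has zero entropy and is not a factor of i.i.d. noise.

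### 3.1 An information criterion for locality

The proof goes through the variance explained by time $t$:
$$v_x(t)=\operatorname{Var}m_x(t,Y_t),\qquad v(t)=\operatorname{av}_xv_x(t).$$
By the I-MMSE formula [21],
$$I(\varphi;Y_t)=\frac d2\int_0^t\big(\operatorname{av}_x\operatorname{Var}\varphi_x-v(r)\big)\,dr. \tag{2}$$
Thus $v$ is small at high noise precisely when pixels contribute their information almost additively, the regime behind the critical scale of [1]. Let $\mathcal N_x(\tau)=\{z:c(x,z)\ge\tau\}$.

**Theorem 3.3.** *For $\eta,\delta\in(0,1]$ there is $\tau=\tau(\eta,\delta)>0$ with the following property. If $\mu$ is totally positive on any finite $V$ and $v(\delta)\le\eta$, then for all sets $\Omega_x\supseteq\mathcal N_x(\tau)$,*
$$\operatorname{av}_x\mathbb E\,\big|\Phi_x-\mathbb E[\Phi_x\mid B_{\Omega_x}]\big|\le16\,\eta^{1/4}.$$

The criterion is also necessary. Suppose an $\varepsilon$-accurate generator reads at most $k$ seed coordinates per pixel, and each coordinate is read at most $k$ times. Then its pixels split into $k^2+1$ classes of independent pixels, and Lemma A.2 gives $v(t)\le(k^2+1)t/8+2\varepsilon$.

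The intuition for Theorem 3.3 is that $\Phi_x$ is increasing in the seed, so its influences are covariances. Their sum may diverge. We show that the earliest part of generation can be replaced by pure noise with a small generic brightness offset. After that the sum is bounded, and a Gaussian form of Friedgut's junta theorem applies [22, 23].

### 3.2 The two-point function controls the information criterion

**Theorem 3.4.** *As $t\to0$, $v(t)\to0$ uniformly over all fields in $\mathcal S(\gamma)$ and all boxes $V$.*

This is the main step. It excludes hidden variables that can be read at very high noise but leave no trace in pair correlations, like the message of an error-correcting code.

We first show that such variables cannot appear abruptly, within a bounded ratio of noise levels. We then show that once a little variance has been explained, no more can follow at high noise. For this we compare two runs that share their noise. Total positivity forces their pixelwise maximum to be almost a run as well. Passing to the maximum raises a pseudorandom set of pixels without moving the others, so the raised pixels can have had no influence on them.

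Theorem 3.1 follows at once. Take $\eta=\min\{1,(\varepsilon/16)^4\}$, then $\delta$ from Theorem 3.4 and $\tau$ from Theorem 3.3. Finally choose $\ell$ with $\gamma(r)<\tau$ for all $r>\ell$.

## 4 How many images a local model needs

### 4.1 Stationary images

**Theorem 4.1 (Seed-by-seed generation).** *For every $\varepsilon>0$ there are $L$ and $C$, depending only on $(\varepsilon,\gamma,\nu)$, such that the following holds for every field in $\mathcal S(\gamma)$ and every box $V$. If $\Omega_x\supseteq Q_x(L)$ for all but a fraction $\varepsilon$ of the pixels, and $\ln N\ge C\max_x|\Omega_x|$, then*
$$\operatorname{av}_x\mathbb E\,|\hat\Phi_x(B)-\Phi_x(B)|\le2\varepsilon .$$
*The expectation is over the seed and the training set.*

Centered windows of radius $L$ qualify, and so do tiles of side $\lceil2\nu L/\varepsilon\rceil$. In both cases $N$ is independent of the image size. The generated law is within $2\varepsilon$ of $\mu$ in expected $\mathcal W$ distance. Two models built from independent training sets agree to within $4\varepsilon$ on a common seed.

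The outputs are also new. As $d\to\infty$ with $N$ fixed,
$$\mathbb E\min_i\operatorname{av}_x(\hat\Phi_x-\varphi_x^i)^2\ge\operatorname{Var}\varphi_0-4\varepsilon-o(1). \tag{3}$$

### 4.2 Pixels without a known geometry

**Theorem 4.2.** *Let $\omega(t)\to0$ as $t\to0$, and let $\varepsilon>0$. There is an estimator using $C(\omega,\varepsilon)\ln d$ samples that achieves $\mathbb E\,\mathcal W(\hat\mu,\mu)\le\varepsilon$ for every totally positive $\mu$ on $d\ge2$ pixels with $v\le\omega$.*

*If $\omega(t)\ge t/8$ and $d$ is even, then every estimator using at most $\log_2d-3$ samples has worst-case risk at least $1/12$.*

There is a scalar sufficient condition for the hypothesis. Let $\mathfrak m(h)$ be the mean pixel value after tilting $\mu$ by $\exp(h\sum_x\varphi_x)$. Lemma B.2 gives $v(t)\le3(\mathfrak m(t)-\mathfrak m(0))$. The theorem therefore covers ferromagnets on arbitrary unknown graphs, with arbitrary hidden variables, whenever the mean brightness does not jump under a small positive tilt.

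## 5 Discussion

For totally positive images, the view of [1, 5] that second-order statistics set the scale of locality holds for the nonlinear sampler, and it yields a sample size independent of the image size.

The results have limits. Per-pixel error does not resolve the lowest frequencies to relative accuracy, so we do not contradict the estimate $\ln N\sim L_I^{2-\alpha}$, which concerns those frequencies. The case $\alpha=2$, where correlations do not decay, is not covered. Theorem 3.4 is proved by contradiction and gives no explicit radius. The estimator of Theorem 4.2 is not computationally efficient. Natural images need not be totally positive.

Finally, we treat the SDE sampler only. For overlapping windows that update one shared noisy image, Lemmas E.1 and E.2 and Girsanov's theorem give small relative entropy per pixel on bounded time intervals. We do not prove seed-by-seed accuracy for that variant.

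# Appendices

## A Notation and background

Throughout, $\mu$ is totally positive. Put
$$F(t,y)=\ln\sum_a\mu(a)e^{\langle y,a\rangle-t|a|^2/2},\qquad m=\nabla F,\qquad \Sigma=\nabla^2F .$$
The density of $Y_t$ is $p_t(y)\propto\exp(F(t,y)-|y|^2/2t)$. We often omit the time argument, and $\Sigma_x$ denotes row $x$ of $\Sigma$.

**Positivity.** Total positivity is preserved by marginals, products, and multiplication by nonnegative functions of single pixels. It implies association: increasing functions are nonnegatively correlated [10]. Hence $0\le\Sigma_{xz}\le\frac14$, the map $m$ is increasing, and $F$ is convex and supermodular.

Increasing functions of independent associated families are associated. For an associated pair $(Z,Z')$, Newman's inequality [13] states
$$|\operatorname{Cov}(f(Z),g(Z'))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\operatorname{Cov}(Z,Z'). \tag{4}$$

**Dynamics.** For $Y_t=t\varphi+W_t$, the innovation $B=Y-\int m\,dt$ is a Brownian motion. Since $m$ is Lipschitz, $Y$ is the unique pathwise solution of (1), and $\varphi=\Phi(B)$.

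A *run* is a solution of (1) from any initial time and state. Since $m$ is increasing, the comparison principle for cooperative ODEs shows that runs with a common seed stay ordered. The same holds for subsolutions and supersolutions.

We have $\partial_tF=-\frac12(\Delta F+|\nabla F|^2)$. So if $dX=b\,dt+dB$, Itô's formula gives
$$dm(t,X)=\Sigma\,\big(dB+(b-m)\,dt\big),\qquad dF(t,X)=\langle m,dB\rangle+\tfrac12\big(|b|^2-|b-m|^2\big)dt. \tag{5}$$
In particular $m$ is a martingale along every run, $v_x(0)=0$, and $v_x'=\sum_z\mathbb E\Sigma_{xz}^2$. Also $\mathbb E(\varphi_x-m_x)^2\le\mathbb E(\varphi_x-Y_{t,x}/t)^2=1/t$.

**Lemma A.1.** *For every random variable $G$ jointly distributed with $\varphi$, and every $s>0$,*
$$\operatorname{av}_x\operatorname{Var}\mathbb E[\varphi_x\mid G]\le v(s)+\frac{2I(\varphi;G)}{sd}.$$

*Proof.* Take $W$ independent of $(\varphi,G)$. Then $I(\varphi;Y_s)\le I(\varphi;G)+I(\varphi;Y_s\mid G)$. By (2), the left side is at least $\frac s2\sum_x(\operatorname{Var}\varphi_x-v_x(s))$. The last term is at most $\frac s2\sum_x\mathbb E\operatorname{Var}(\varphi_x\mid G)$. ∎

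**Lemma A.2.** *Suppose $V$ is partitioned into $M$ classes. Suppose that on each class $R$, $\varphi_R$ is coupled to a vector $\psi_R\in[0,1]^R$ with independent coordinates. Then*
$$v(t)\le Mt/8+2\operatorname{av}_x\mathbb E|\varphi_x-\psi_x|.$$

*Proof.* Draw $\psi_R$ from its conditional law given $\varphi_R$. Independence, data processing and (2) give
$$\sum_{x\in R}I(\psi_x;Y_t)\le I(\psi_R;Y_t)\le I(\varphi;Y_t)\le td/8 .$$
By Pinsker's inequality, $\operatorname{Var}\mathbb E[\psi_x\mid Y_t]\le\frac12I(\psi_x;Y_t)$. Finally, $v_x(t)\le2\operatorname{Var}\mathbb E[\psi_x\mid Y_t]+2\mathbb E|\varphi_x-\psi_x|$. ∎

## B Two consequences of monotonicity

The first lemma says that the denoiser is robust to arbitrary perturbations that are small per pixel.

**Lemma B.1.** *For any random vector $Z$, with any dependence on $Y_t$,*
$$\operatorname{av}_x\mathbb E\,[m_x(t,Y_t\vee Z)-m_x(t,Y_t\wedge Z)]\le2\sqrt{\frac{\mathbb E\|Y_t-Z\|_1}{td}} .$$

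*Proof.* Write $Y=Y_t$. For real $h$, the inequality $\mathbb E\ln[p_t(Y+h\mathbf 1)/p_t(Y)]\le0$ reads
$$\mathbb E[F(Y+h\mathbf 1)-F(Y)]\le h\sum_x\mathbb E\,m_x(Y)+\frac{h^2d}{2t}.$$
Let $U=Y\vee Z$ and $h>0$. By convexity and $0\le m\le1$,
$$h\sum_xm_x(U)\le F(U+h\mathbf 1)-F(U)\le F(Y+h\mathbf 1)-F(Y)+\|U-Y\|_1 .$$
Hence $\sum_x\mathbb E[m_x(U)-m_x(Y)]\le hd/2t+\mathbb E\|U-Y\|_1/h$.

Using $-h$ gives the corresponding bound for $Y\wedge Z$. The two bounds add up to $hd/t+\mathbb E\|Y-Z\|_1/h$. Optimize over $h$. ∎

The second lemma says that if raising a set of pixels does not move $m_x$, then the noise on that set does not move it either.

**Lemma B.2.** *Let $A\subset V$, $r>0$ and $y'\ge y+r\mathbf 1_A$. The run $Y$ started from $(t,y)$ satisfies*
$$\mathbb E\int_t^{t+r}\sum_{z\in A}\Sigma_{xz}(u,Y_u)^2\,du\le3\,\big(m_x(t,y')-m_x(t,y)\big).$$

*Proof.* Let $\rho=m_x(t,y')-m_x(t,y)$. With a common seed, let $Y'$ be the run from $y'$. Let $X$ start from $y$ with drift $m(X)+\mathbf 1_A$.

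The process $X_u+(t+r-u)\mathbf 1_A$ is a subsolution starting below $y'$. So $Y\le X\le Y'$ on $[t,t+r]$. Therefore $H_u=m_x(X_u)-m_x(Y_u)$ lies in $[0,1]$, and $\mathbb EH_{t+r}\le\rho$. By (5),
$$dH=\sum_{z\in A}\Sigma_{xz}(X)\,du+\langle\Sigma_x(X)-\Sigma_x(Y),dB\rangle .$$
Taking expectations of $H$ and of $H^2$ gives
$$\mathbb E\int\sum_{z\in A}\Sigma_{xz}(X)\,du\le\rho,\qquad \mathbb E\int|\Sigma_x(X)-\Sigma_x(Y)|^2du\le\rho .$$
Since $\Sigma_{xz}^2\le\Sigma_{xz}/4$, the required integral is at most $\rho/2+2\rho$. ∎

## C Locality from the information criterion

We represent the image as a monotone function of independent variables and apply an influence inequality. A discrete form of this strategy appears in [24].

For a function $f$ of the seed on $[0,T]$, let $\nabla_zf\in L^2[0,T]$ be its Malliavin derivative with respect to $B_z$. Its *influence* is $a_z(f)=\mathbb E|\nabla_zf|$. All functions below lie in the Sobolev space $\mathbb D^{1,2}$. Let $E_S$ denote conditioning on $B_S$, and let $P_u$ be the Ornstein–Uhlenbeck semigroup. We use these standard dimension-free facts [25].

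- **(G1)** $\|f-P_uf\|_1\le2\sqrt u\,\mathbb E|\nabla f|$.
- **(G2)** Let $E'$ condition on a closed subspace of Gaussian directions, and let $\nabla''$ be the gradient in the orthogonal directions. Then $\|f-E'f\|_1\le2\mathbb E|\nabla''f|$ and $\|f-E'f\|_2^2\le\mathbb E|\nabla''f|^2$.
- **(G3)** $|\nabla_zP_uf|\le P_u|\nabla_zf|$. If $0\le f\le1$, then $|\nabla P_uf|\le u^{-1/2}$.
- **(G4)** $\|P_uf\|_2\le\|f\|_p$ for $p=1+e^{-2u}$.

**Lemma C.1.** *Let $0\le s\le T$ and $b\in\mathbb R^V$. Let $X$ be the run with $X_s=b+B_s$, and let $f=m_x(T,X_T)$. Then $r\mapsto\nabla_zf(r)$ is nonnegative and nonincreasing, and its initial value has mean $\mathbb E\Sigma_{xz}(s,X_s)$. In particular, $a_z(f)\le\sqrt T\,\mathbb E\Sigma_{xz}(s,X_s)$.*

*Proof.* The Jacobian $J_r=\partial X_T/\partial X_r$ solves $\partial_rJ_r=-J_r\Sigma(r,X_r)$ with $J_T=I$. Its entries are therefore nonnegative and nonincreasing in $r$. We have $\nabla_zf(r)=(\Sigma(T,X_T)J_{r\vee s})_{xz}$. To compute the mean, differentiate the martingale identity $\mathbb E[f\mid X_s=y]=m_x(s,y)$ in $y_z$. ∎

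**Lemma C.2.** *For $A,\varepsilon>0$ there is $\tau'>0$ with the following property. Suppose $f$ and $g$ take values in $[0,1]$, $\sum_za_z(f)\le A$, and $a_z(g)\le\tau'$ for $z\notin\Omega$. Then*
$$\|g-E_\Omega g\|_1\le4\|f-g\|_1+\varepsilon .$$

*Proof.* The first step is the semigroup argument of [23]. Let $S=\{z:a_z(f)>\beta\}$, so that $|S|\le A/\beta$. For $u\le1$, (G3) and (G4) give
$$\mathbb E|\nabla_zP_{2u}f|^2\le\big(\mathbb E|\nabla_zP_uf|^p\big)^{2/p}\le u^{-1}a_z(f)^{2/p}.$$
By (G1) and (G2),
$$\|f-E_Sf\|_1\le4A\sqrt{2u}+\big(u^{-1}A\beta^{2/p-1}\big)^{1/2}.$$
Choose $u$, and then $\beta$, to make this at most $\varepsilon/4$. Then $\|g-E_Sg\|_1\le2\|f-g\|_1+\varepsilon/4$.

By (G2), $\|E_Sg-E_{S\cap\Omega}g\|_1\le2A\tau'/\beta$, which is at most $\varepsilon/4$ for small $\tau'$. Finally, $\|g-E_\Omega g\|_1\le2\|g-E_{S\cap\Omega}g\|_1$. ∎

**Proof of Theorem 3.3.** Let $T=1/\eta$ and $g_x=m_x(T,Y_T)$. Then $\|\Phi_x-g_x\|_1\le\sqrt\eta$. Lemma C.1 with $s=0$ gives $a_z(g_x)\le\sqrt T\,c(x,z)$.

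Put $Z^h=B_\delta+\delta(\mathbb E\varphi+h\mathbf 1)$. The function $h\mapsto\operatorname{av}_x\mathbb E\,m_x(\delta,Z^h)$ takes values in $[0,1]$. By the mean value theorem, some $h\in[0,\sqrt\eta]$ satisfies
$$\operatorname{av}_x\sum_z\mathbb E\Sigma_{xz}(\delta,Z^h)\le\frac1{\delta\sqrt\eta}.$$
Let $f_x$ be the value of $m_x$ at time $T$ along the run from $(\delta,Z^h)$. By Lemma C.1 and Markov's inequality, all but a fraction $\eta$ of the pixels have
$$\sum_za_z(f_x)\le A:=\frac{\sqrt T}{\delta\eta^{3/2}}.$$

Next, $Y_\delta-Z^h=\int_0^\delta(m(r,Y_r)-\mathbb E\varphi)\,dr-\delta h\mathbf 1$. Since $v\le\eta$ on $[0,\delta]$, we get $\mathbb E\|Y_\delta-Z^h\|_1\le2\delta\sqrt\eta\,d$. Both runs lie between the runs from $Y_\delta\wedge Z^h$ and $Y_\delta\vee Z^h$. The martingale property and Lemma B.1 give
$$\operatorname{av}_x\|f_x-g_x\|_1\le3\eta^{1/4}.$$

Apply Lemma C.2 with error $\eta$, and set $\tau=\tau'/\sqrt T$. We obtain
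$$\operatorname{av}_x\|\Phi_x-E_{\Omega_x}\Phi_x\|_1\le2\sqrt\eta+12\eta^{1/4}+2\eta\le16\eta^{1/4}.\qquad∎$$

We will also need the local rules to be uniformly regular.

**Lemma C.3.** *For $k\ge1$ and $\varepsilon>0$ there are $T\ge\varepsilon^{-2}$, a finite mesh in $[0,T]$, and $\kappa<\infty$ with the following property. Whenever $|\Omega|\le k$, the function $E_\Omega\Phi_x$ is within $\varepsilon$ in $L^1$ of a $[0,1]$-valued, $\kappa$-Lipschitz function of the values of $B_\Omega$ on the mesh.*

*Proof.* Take $T=9/\varepsilon^2$ and $g=E_\Omega m_x(T,Y_T)$, at a cost of $\varepsilon/3$. For $z\in\Omega$, $\nabla_zg$ is nonnegative and nonincreasing in time, with mean initial value at most $\frac14$.

On a mesh of step $\Delta$, such a function is within $\sqrt\Delta$ times its initial value of its cell averages, in $L^2[0,T]$. By (G2), conditioning $g$ on the mesh values costs at most $k\sqrt\Delta$.

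Applying $P_u$ then costs at most $k\sqrt{uT}$ by (G1). By (G3), the result is $u^{-1/2}$-Lipschitz in the normalized increments. Choose $\Delta$ and $u$ small. ∎

## D Pair correlations exclude hidden variables

In this appendix we consider a sequence of totally positive laws such that
$$\sup_n\max_x|\mathcal N_x(\tau)|<\infty\qquad\text{for every }\tau>0. \tag{6}$$
We suppress the index $n$, and limits are along the sequence.

### D.1 Explained variance cannot appear abruptly

**Proposition D.1.** *Let $0<\eta\le\frac14$. If $0<s\to0$ and $v(s)\le\eta$, then $\limsup v(Ks)\le46\eta^{1/4}$ for every fixed $K$.*

*Proof.* Fix $K'\ge1$ and set $\delta=\eta/K'$. Color the pixels independently and uniformly with $M=\lceil1/(K's)\rceil$ colors. Let $\tilde\mu$ be the product of the marginals of $\mu$ on the color classes. It is totally positive. Write $\tilde v$ for its explained variance.

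Let $R$ be the first color class and $G=(R,Y_{\delta,R})$. Then $I(\varphi;G)\le\delta d/(8M)\le\eta sd/8$. By Lemma A.1, $G$ explains variance at most $5\eta/4$ per pixel.

The class of $x$ has the law of $R\cup\{x\}$. Observing pixel $x$ alone explains variance of $\varphi_x$ at a rate equal to its squared posterior variance, so it adds at most $\delta/16$. Hence $\tilde v(\delta)$ has mean at most $2\eta$ over colorings.

Let $\tau=\tau(4\eta,\delta)$. By (6) and $M\to\infty$, the expected fraction of pixels $x$ that share their color with another pixel of $\mathcal N_x(\tau)$ tends to zero. So we can fix colorings for which this fraction is $o(1)$ and $\tilde v(\delta)\le4\eta$.

Apply Theorem 3.3 to $\tilde\mu$. For all but $o(d)$ pixels we may take $\Omega_x=\{x\}$. Thus $\tilde\mu$ is within $16(4\eta)^{1/4}+o(1)$ of a product measure in $\mathcal W$. Since $\tilde\mu$ and $\mu$ agree on each class, Lemma A.2 gives
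$$\limsup v(Ks)\le\frac K{8K'}+32(4\eta)^{1/4}.$$
Let $K'\to\infty$. ∎

### D.2 Once some variance is explained, no more follows

**Proposition D.2.** *Suppose $s>0$, $K\to\infty$, $2Ks\le\delta\to0$, and $v(2Ks)-v(s)\to0$. Suppose that for some fixed $\eta>0$, all but $o(d)$ pixels have $v_x(s)\ge\eta$. Then $v(\delta)-v(s)\to0$.*

Comparing two copies through their maximum and minimum is familiar from the theory of random surfaces [26]. Here we do it along the diffusion.

*Proof.* **Step 1: two runs with common noise.** Let $\varphi^1,\varphi^2$ be independent samples of $\mu$. Independently, let $\xi$ consist of a Gaussian vector $W_s\sim\mathcal N(0,sI)$ and an independent seed on $[s,\infty)$. Let $Y^i$ be the run from $Y^i_s=s\varphi^i+W_s$ with this seed. Each $Y^i$ has the law of $Y$ on $[s,\infty)$.

Write $m^i,\Sigma^i$ for the values of $m,\Sigma$ along $Y^i$, and set
$$\theta^i=\mathbb E[m^i(s)\mid\varphi^i],\qquad \Delta=\theta^2-\theta^1 .$$
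Two conditionally independent observations at level $s$ together form an observation at level $2s$. Comparing both of their denoisers with the one at level $2s$ gives
$$\mathbb E(m^i_x(s)-\theta^i_x)^2\le2\big(v_x(2s)-v_x(s)\big).$$
With Doob's inequality, this yields
$$\operatorname{av}_x\mathbb E\sup_{s\le t\le2Ks}(m_x^i(t)-\theta_x^i)^2\to0. \tag{7}$$
Call $x$ *good* if $\operatorname{Var}\theta^i_x\ge\eta/2$. All but $o(d)$ pixels are good.

The vector $\theta^i$ is increasing in $\varphi^i$, so it is associated. Given $\varphi^i$, the vector $m^i(s)$ is increasing in $W_s$. Two applications of the law of total covariance therefore give
$$0\le\operatorname{Cov}(\theta^i_x,\theta^i_z)\le\operatorname{Cov}(m^i_x(s),m^i_z(s))\le c(x,z). \tag{8}$$

**Step 2: their maximum and minimum are almost runs.** Let $U^+=Y^1\vee Y^2$ and $U^-=Y^1\wedge Y^2$. The difference $Y^2-Y^1$ is continuously differentiable. Hence $dU^\pm=b^\pm dt+dB$, where $(b^+_x,b^-_x)$ is a permutation of $(m^1_x,m^2_x)$.

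By supermodularity,
$$\Gamma=F(U^+)+F(U^-)-F(Y^1)-F(Y^2)\ge0 .$$
Also $\Gamma_s\le\|U_s^+-Y_s^1\|_1\le sd$. In (5) the terms $|b|^2$ cancel, so $\Gamma$ has drift $-\frac12\sum_\pm|m(U^\pm)-b^\pm|^2$. Define
$$D_x=m_x(U^+)-m_x(U^-)-|m^1_x-m^2_x| .$$
Then $0\le D_x\le\sum_\pm|m_x(U^\pm)-b^\pm_x|$. Since $\mathbb E\Gamma_t\ge0$ for all $t$, we obtain the first bound below, and Cauchy–Schwarz gives the second:
$$\int_s^\infty\operatorname{av}_x\mathbb ED_x^2\,dt\le4s,\qquad \int_{Ks/2}^\infty\operatorname{av}_x\mathbb ED_x\,\frac{dt}t\le\sqrt{8/K}. \tag{9}$$
Choose $s_1\in[Ks,2Ks]$ with $\operatorname{av}_x\mathbb ED_x(s_1)^2\le4/K$.

**Step 3: later covariances depend only on the noise.** Regard $X=(\Sigma^1_{xz}(t))$, for $s_1\le t\le\delta$, as an element of the Hilbert space with norm
$$\|X\|^2=\operatorname{av}_x\sum_z\mathbb E\int_{s_1}^\delta X_{xz}(t)^2\,dt .$$
Then $\|X\|^2=v(\delta)-v(s_1)\le\frac14$, and our goal is $\|X\|\to0$. Let $\bar X=\mathbb E[X\mid\xi]$. We first show
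$$\|X-\bar X\|\to0. \tag{10}$$

Fix $w>0$. Let $\zeta_x=\theta^1_x+w\lambda_x$, where the $\lambda_x$ are fresh independent standard Laplace variables. Define orthogonal projections
$$(\Pi X)_{xz}=\mathbb E[X_{xz}\mid\xi,\zeta_x],\qquad(\Pi'X)_{xz}=\mathbb E[X_{xz}\mid\xi,\zeta_z].$$
Consider the density of $\zeta_x$ given $\theta^1_x$, relative to its marginal law. It is at most $e^{1/w}$, and it is $(e^{1/w}/w)$-Lipschitz in $\theta_x^1$.

Under $\mathbb E^x$, let $\varphi^1,\varphi^2$ instead be conditionally independent copies given $\zeta_x$, with $\xi$ still independent. This law has density at most $e^{1/w}$ relative to the original one, and $\mathbb E^x|\Delta_x|\le2w$. We have
$$
\begin{aligned}
2\sum_z\mathbb E\int_{s_1}^\delta(X-\Pi X)_{xz}^2\,dt&=\mathbb E^x\int_{s_1}^\delta|\Sigma^1_x-\Sigma^2_x|^2dt\\
&\le\mathbb E^x|m^1_x(\delta)-m^2_x(\delta)|\\
&\le\mathbb E^x\big[\,|m^1_x(s_1)-m^2_x(s_1)|+D_x(s_1)\big].
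\end{aligned}
$$
The first inequality is the Itô isometry for the $[-1,1]$-valued martingale $m^1_x-m^2_x$. The second holds because both runs lie between the runs from $U^-_{s_1}$ and $U^+_{s_1}$.

Average over $x$ and use (7) and the choice of $s_1$. This gives $\|X-\Pi X\|^2\le w+o(1)$. Since $\Sigma$ is symmetric, the same bound holds for $\Pi'$. Hence
$$\|X-\Pi\Pi'X\|\le2\sqrt w+o(1).$$

For $x\ne z$, (4) and (8) show that the density of $(\zeta_x,\zeta_z)$, relative to the product of its marginals, is within $C_wc(x,z)$ of $1$. Here $C_w=e^{2/w}/w^2$. So if $x\neq z$ and $c(x,z)<\tau$, then
$$|(\Pi\Pi'X)_{xz}-\bar X_{xz}|\le C_w\tau\bar X_{xz}.$$
By (6), the remaining pairs contribute $O(\delta)$ to the squared norm. Therefore $\limsup\|X-\bar X\|\le2\sqrt w+C_w\tau$. Letting $\tau\to0$ and then $w\to0$ proves (10).

We now return to independent $\varphi^1,\varphi^2$. The mean quadratic variation of $m^2-m^1$ on $[s_1,\delta]$ is $2\|X-\bar X\|^2$ per pixel. Call $x$ *steady* if
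$$\sup_{s\le t\le\delta}|m^2_x(t)-m^1_x(t)-\Delta_x|\le a,\qquad a:=\eta/8 .$$
By (7), (10) and Doob's inequality, the expected fraction of unsteady pixels tends to zero.

**Step 4: oppositely ordered pixels do not interact.** Let
$$C_{xz}=\{\Delta_x\le-3a,\ \Delta_z\ge3a\}.$$
Let $C'_{xz}$ be the event that $C_{xz}$ holds and both $x$ and $z$ are steady. On $C'_{xz}$, for large $n$ and all $t\in[Ks/2,\delta]$,
$$m^2_x(t)\le m^1_x(t),\qquad Y^2_{t,z}-Y^1_{t,z}\ge-s+2a(t-s)\ge at .$$

Apply Lemma B.2 conditionally at time $t$, with $y=Y^1_t$, $y'=U^+_t$, $r=at$ and $A=\{z:Y^2_{t,z}-Y^1_{t,z}\ge at\}$. On the event $\{m^2_x(t)\le m^1_x(t)\}$, which is known at time $t$, we have $m_x(U^+_t)-m^1_x(t)\le D_x(t)$. Consequently
$$\sum_z\mathbb E\Big[\mathbf 1_{C'_{xz}}\int_t^{(1+a)t}\Sigma^1_{xz}(u)^2du\Big]\le3\,\mathbb ED_x(t).$$
Integrate against $dt/t$ over $[Ks/2,\delta]$. Each $u\in[s_1,\delta]$ receives weight $\ln(1+a)$. By (9), $\|X\mathbf 1_{C'}\|\to0$.

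The sum $\sum_z\int X_{xz}^2\,dt$ is the quadratic variation of a $[0,1]$-valued martingale, so its second moment is bounded by an absolute constant. By Cauchy–Schwarz, unsteady $x$ contribute $o(1)$ to $\|X\|^2$. By symmetry, so do unsteady $z$. Thus $\|X\mathbf 1_C\|\to0$, and by (10),
$$\|\bar X\mathbf 1_C\|\to0. \tag{11}$$

**Step 5: conclusion.** For good $x$, the variable $\Delta_x\in[-1,1]$ is symmetric with variance at least $\eta$. So each of the events $\{\pm\Delta_x\ge4a\}$ has probability at least $a$.

The vector $\Delta$ is associated, being increasing in $(\theta^2,-\theta^1)$. Apply (4) and (8) to $(1/a)$-Lipschitz cutoffs. For good $x,z$ with $c(x,z)<a^4/4$, this gives
$$\mathbb P(C_{xz})\ge a^2-2c(x,z)/a^2\ge a^2/2 .$$
The other pairs contribute $o(1)$ to $\|\bar X\|^2$, because only $o(d)$ pixels are not good, (6) holds, and $\delta\to0$.

The events $C_{xz}$ depend only on $(\varphi^1,\varphi^2)$, while $\bar X$ depends only on $\xi$. Hence
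$$\|\bar X\mathbf 1_C\|^2\ge\tfrac12a^2\big(\|\bar X\|^2-o(1)\big).$$
By (11) and (10), $\|X\|\to0$. Since $v(s_1)-v(s)\to0$, the proposition follows. ∎

### D.3 Proof of Theorem 3.4

Let $\Lambda_r=[-r,r]^\nu\cap\mathbb Z^\nu$. Let $u_r(t)$ be the variance of $\varphi_0$ explained by observing $\Lambda_r$ at level $t$. It is nondecreasing in $r$ and $t$.

Suppose the theorem fails. By stationarity there are $\eta_0>0$, fields in $\mathcal S(\gamma)$, times $\delta_n\to0$ and radii $r_n\ge1$ such that $u_r(\delta_n)>\eta_0$ for all $r\ge r_n$. Fix $\eta>0$ with $46\eta^{1/4}\le\eta_0/2$.

We choose boxes in which most pixels reach the level $\eta$ at comparable times. For $r\ge r_n$, let $\sigma(r)\le\delta_n$ be the first time at which $u_r=\eta$. Since $u_r'\le|\Lambda_r|/16$, we have $r^{\nu+1}\sigma(r)\to\infty$ as $r\to\infty$. So there is $R\ge nr_n$ at which this quantity sets a record:
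$$\sigma(r)\le(R/r)^{\nu+1}\sigma(R)\qquad\text{for }r_n\le r\le R .$$

Take $V=\Lambda_{\lfloor R/2\rfloor}$ and $s'=\sigma(R)\to0$. These laws satisfy (6) and have three further properties.

1. We have $v(s')\le\eta$, because $V\subset x+\Lambda_R$ for every $x\in V$.
2. If $K\to\infty$, all but $o(d)$ pixels have $v_x(Ks')\ge\eta$. Indeed, fix a small $\beta>0$. For large $n$, every $x$ with $x+\Lambda_{\lceil\beta R\rceil}\subset V$ has $v_x(\beta^{-\nu-1}s')\ge\eta$.
3. We have $\liminf v(\delta_n)\ge\eta_0$, because all but $o(d)$ pixels satisfy $x+\Lambda_{r_n}\subset V$.

Pass to a subsequence along which $v(js')\to g(j)$ for every integer $j\ge1$. The function $g$ is nondecreasing, and Proposition D.1 gives $g(\infty)\le\eta_0/2$.

Choose $K\to\infty$ so slowly that $v(Ks')$ and $v(2K^2s')$ both tend to $g(\infty)$. Put $s=Ks'$. By property 3, $2Ks\le\delta_n$ eventually. Proposition D.2 now gives $v(\delta_n)\to g(\infty)\le\eta_0/2$, which contradicts property 3. ∎

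### D.4 Proof of Corollary 3.2

A factor of an i.i.d. field is mixing, so its covariances tend to zero.

Conversely, define $Y_t=t\varphi+W_t$ on all of $\mathbb Z^\nu$, and set
$$m^\infty(t)=\mathbb E[\varphi\mid Y_r,\ r\le t],\qquad B^\infty=Y-\int m^\infty dt .$$
By Lévy's characterization, the $B^\infty_z$ are independent Brownian motions. They are jointly stationary with $\varphi$.

Let $B^V$ be the innovation computed in a box $V$. By martingale convergence and stationarity, $\mathbb E\sup_{t\le T}|B^V_{t,z}-B^\infty_{t,z}|\to0$ as the distance from $z$ to $V^c$ grows.

Theorem 3.1 and Lemma C.3 give rules $g_x$ with $\operatorname{av}_x\mathbb E|\varphi_x-g_x(B^V)|\le\varepsilon$. Their radius, time horizon and Lipschitz constant do not depend on $V$. For a large cube, some $x$ therefore satisfies $\mathbb E|\varphi_x-g_x(B^\infty)|\le2\varepsilon$.

By stationarity, and since $\varepsilon$ is arbitrary, $\varphi_0$ is a measurable function of $B^\infty$. Translating that function gives the factor map. ∎

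## E Learning from finitely many images

### E.1 Patch denoisers

Write $m^\Omega=\mathbb E[\varphi_\Omega\mid Y_{t,\Omega}]$, and for fixed $T$ let
$$e_z(L)=\int_0^T\mathbb E\big(m_z-m_z^{Q_z(L)}\big)^2dt .$$

**Lemma E.1.** *As $L\to\infty$, $\operatorname{av}_ze_z(L)\to0$ uniformly over $\mathcal S(\gamma)$ and over boxes.*

*Proof.* We use a simple case of Wasserstein continuity of entropy [27]. For any prior on $[0,1]^V$, the function $a\mapsto-\mathbb E\ln p_T(Ta+W_T)$ has gradient $T(a-\mathbb Em)$. It is therefore $T$-Lipschitz in $\ell^1$ on $[0,1]^V$. Entropy is at most cross-entropy. So for coupled images $\varphi,\psi$, the entropies of $T\varphi+W_T$ and $T\psi+W_T$ differ by at most $T\,\mathbb E\|\varphi-\psi\|_1$.

Take $\ell$ from Theorem 3.1 with error $\eta$, and cut $V$ into tiles of side $L=\lceil2\nu\ell/\eta\rceil$. Set $\psi_x=E_{Q_x(\ell)}\Phi_x$ if $Q_x(\ell)$ lies in one tile, and $\psi_x=0$ otherwise. Then $\psi$ is independent across tiles and $\mathbb E\|\varphi-\psi\|_1\le2\eta d$.

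Applying the entropy bound to $V$ and to each tile gives
$$\sum_{\text{tiles }\Omega}I(\varphi_\Omega;Y_{T,\Omega})-I(\varphi;Y_T)\le4T\eta d .$$
By (2), the left side equals $\frac12\sum_\Omega\sum_{z\in\Omega}\int_0^T\mathbb E(m_z-m^\Omega_z)^2dt$. Since $Q_z(L)$ contains the tile of $z$, we get $\operatorname{av}_ze_z(L)\le8T\eta$. Finally, $e_z$ is nonincreasing in $L$. ∎

**Lemma E.2.** *At a noisy image $Y_t$ independent of the training set, $\mathbb E(\hat m^\Omega_z-m^\Omega_z)^2\le4e^{t|\Omega|}/N$.*

*Proof.* This is the standard importance sampling bound [28]. On $\Omega$, let
$$w_i=\frac{p_t(y\mid\varphi^i)}{p_t(y)},\qquad a=\frac1N\sum_iw_i\varphi^i_z,\qquad b=\frac1N\sum_iw_i .$$
Then $\hat m_z^\Omega-m_z^\Omega=(a-m^\Omega_z)-\hat m^\Omega_z(b-1)$, so the mean squared error is at most $4\mathbb Ew_1^2/N$. By convexity of $1/p$, with $\varphi'$ an independent copy of $\varphi$,
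$$\mathbb Ew_1^2\le\mathbb E\int\frac{p_t(y\mid\varphi)^2}{p_t(y\mid\varphi')}\,dy=\mathbb Ee^{t|\varphi_\Omega-\varphi'_\Omega|^2}\le e^{t|\Omega|}.\qquad∎$$

### E.2 Proof of Theorem 4.1

Let $\varepsilon'=\varepsilon/6$. Theorem 3.1 and Lemma C.3 give $\ell$, $T\ge\varepsilon'^{-2}$, $\kappa$, and $[0,1]$-valued rules $g_x$ such that $\operatorname{av}_x\mathbb E|\Phi_x-g_x|\le\varepsilon'$ and
$$|g_x(b)-g_x(b')|\le\kappa\sum_{z\in Q_x(\ell)}\sup_{t\le T}|b_{t,z}-b'_{t,z}| .$$

Take $L\ge\ell$. Fix $x$ with $\Omega=\Omega_x\supseteq Q_x(L)$, and put $\rho=4Te^{T|\Omega|}/N$. Let $\hat Y(b)$ be the patch process driven by the path $b$, and define
$$H(b)=1\wedge\big|\hat Y_{T,x}(b)/T-g_x(b)\big| .$$
The patch process is the exact reverse process of the empirical law on $\Omega$. Hence
$$\mathbb E|\hat\Phi_x(B)-\Phi_x(B)|\le T^{-1/2}+\mathbb EH(B)+\mathbb E|\Phi_x-g_x| . \tag{12}$$

To bound $\mathbb EH(B)$, we encode a true trajectory with the learned denoiser:
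$$\hat B=Y_\Omega-\int\hat m^\Omega(t,Y_{t,\Omega})\,dt .$$
By pathwise uniqueness, $\hat Y(\hat B)=Y_\Omega$. Given the training set, Girsanov's theorem shows that the law of $\hat B$ has relative entropy $\frac12\int_0^T\mathbb E|m^\Omega-\hat m^\Omega|^2dt$ with respect to Wiener measure. Pinsker's inequality and Lemma E.2 give
$$\mathbb EH(B)\le\mathbb EH(\hat B)+\sqrt{|\Omega|\rho}. \tag{13}$$

Moreover $\hat B_z-B_z=\int(m_z-\hat m_z^\Omega)\,dt$, and $\Omega\supseteq Q_z(L-\ell)$ for $z\in Q_x(\ell)$. So
$$\mathbb EH(\hat B)\le T^{-1/2}+\mathbb E|\Phi_x-g_x|+\kappa\sum_{z\in Q_x(\ell)}\sqrt{T\,\big(e_z(L-\ell)+\rho\big)} . \tag{14}$$

Combine (12)–(14) and average over $x$. Each $z$ occurs in at most $(2\ell+1)^\nu$ of the sums. By Lemma E.1, we can choose $L$ so that the terms in $e_z$ contribute at most $\varepsilon'$. Then choose $C$ so that the terms in $\rho$ contribute at most $\varepsilon'$. The total is at most $6\varepsilon'=\varepsilon$, and the exceptional pixels add at most $\varepsilon$. ∎

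To prove (3), let $G$ consist of the training set and the index of the training image nearest to $\Phi$. Then $I(\Phi;G)\le\ln N$, so Lemma A.1 gives
$$\mathbb E\min_i\operatorname{av}_x(\Phi_x-\varphi^i_x)^2\ge\operatorname{Var}\varphi_0-v(s)-\frac{2\ln N}{sd}.$$
Take $s=d^{-1/2}$ and use Theorem 3.4. Replacing $\Phi$ by $\hat\Phi$ costs at most $4\varepsilon$.

### E.3 Proof of Theorem 4.2

**Upper bound.** By Theorem 3.3, choose $\tau\in(0,1)$ so that the windows $\mathcal N_x(\tau)$ give error at most $\varepsilon$. We first bound their sizes and overlaps.

Suppose $\mathcal N_x(\tau^2)$ contains a set $S$ of $k$ pixels. At $t=1/k$, the statistic $\sum_{z\in S}Y_{t,z}$ has covariance at least $\tau^2$ with $\varphi_x$ and variance at most $5/4$. Thus $v_x(1/k)\ge\tau^4/2$. Choose $k$ with $2\omega(1/k)\le\varepsilon\tau^4$. Then all but a fraction $\varepsilon$ of the pixels satisfy $|\mathcal N_x(\tau^2)|<k$. Call them *regular*.

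Suppose $z$ lies in $\mathcal N_x(\tau)$ for $j$ regular pixels $x$. Cauchy–Schwarz, applied to $\varphi_z$ and the sum of these pixels, gives
$$j\tau\le\tfrac12\big(jk/4+j^2\tau^2\big)^{1/2}.$$
Hence $j\le k':=k/\tau^2$.

Apply Lemma C.3 at regular pixels, and output $0$ at the others. The resulting rules are bounded, uniformly Lipschitz functions of boundedly many Gaussian variables. They therefore have a finite $\varepsilon$-net in $L^1$ that does not depend on $d$.

Let $\mathcal Q$ be the set of laws generated by rules from this net, where each pixel reads at most $k$ seed coordinates and each coordinate is read at most $k'$ times. Then $\ln|\mathcal Q|\le Cd\ln d$, and some $q^*\in\mathcal Q$ has $\mathcal W(q^*,\mu)\le4\varepsilon$.

For each pair in $\mathcal Q$, fix a $1$-Lipschitz test function attaining its $\mathcal W$ distance. Let $\hat\mu\in\mathcal Q$ minimize the largest discrepancy from the empirical means of these functions. If $R$ is the discrepancy of $q^*$, then $\mathcal W(\hat\mu,q^*)\le2R$.

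Couple the samples optimally to independent samples of $q^*$. For the latter, changing one of the $Nd$ independent seed coordinates changes each empirical mean by at most $k'/(Nd)$. The bounded differences inequality and a union bound give
$$\mathbb ER\le4\varepsilon+O\Big(k'\sqrt{\ln(2|\mathcal Q|)/(Nd)}\Big).$$
So $N=C(\omega,\varepsilon)\ln d$ samples give risk at most $14\varepsilon$. Rescale $\varepsilon$.

**Lower bound.** For a perfect matching $\pi$ of the pixels, let $\mu_\pi$ give each matched pair a common fair bit, independently across pairs. This law is totally positive. Since $v'\le2/16$, it has $v(t)\le t/8$.

Draw $\pi$ uniformly. Group the pixels by their values in the $N$ samples, which gives at most $2^N$ groups. Given the samples, $\pi$ is a uniform matching within each group.

Let $f(a)=\operatorname{av}_x|a_x-a_{\pi(x)}|$. It is $2$-Lipschitz and vanishes on the support of $\mu_\pi$. Let $h(a)$ be the per-pixel distance from $a$ to the images that are constant on each group. It is $1$-Lipschitz, and $h(a)\le\mathbb E[f(a)\mid\text{samples}]$. Therefore every estimator satisfies
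$$\mathbb E\mu_\pi(h)\le\mathbb E\hat\mu(f)+\mathbb E\mathcal W(\hat\mu,\mu_\pi)\le3\,\mathbb E\mathcal W(\hat\mu,\mu_\pi).$$

Under $\mu_\pi$, the number of ones in a group of size $j$ has mean $j/2$ and variance $j/2$. By Cauchy–Schwarz over the groups,
$$\mu_\pi(h)\ge\tfrac12-\sqrt{2^N/(2d)} .$$
This is at least $\frac14$ when $N\le\log_2d-3$. The risk is then at least $1/12$. ∎
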